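# Counting One-Dimensional Euclidean Preference Profiles with Few Voters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count structured preference profiles with $n$ voters and $m$ alternatives. Our results are as follows.

- If $2\le n=o(m)$, then the number of one-dimensional Euclidean profiles is $m!\,m^{2n}\lambda_n^{-m}e^{o(m)}$. Here $\lambda_n$ is the exact threshold of the Lovász local lemma on the $(n-1)$-dimensional diamond lattice. For three voters, this is the honeycomb lattice.
- Fix $n\ge3$ and any finite list of non-Euclidean profiles. Among the single-peaked and single-crossing profiles that avoid the list, the fraction of one-dimensional Euclidean ones is exponentially small in $m$.
- For all $n$ and $m$, we give an exact formula for the number of profiles that are both single-peaked and single-crossing.

## 1 Introduction

In the one-dimensional Euclidean model, also called the unidimensional unfolding model [5], voters and alternatives are placed on the real line and every voter ranks the alternatives by distance. Throughout, "Euclidean" refers to this model.

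Euclidean profiles are single-peaked and single-crossing. Chen and Grottke [3] proved the converse for two voters and for up to five alternatives. It fails for three voters and six alternatives [4], but only rarely: the computer search in [3] found 48 exceptions among 4179 profiles. Chen and Grottke asked for the number of such structured profiles in terms of $n$ and $m$. They also asked whether a few forbidden subprofiles can characterize small Euclidean profiles. Chen, Pruhs, and Woeginger [4] had ruled out a finite characterization when the number of voters is unbounded.

We address both questions for profiles with few voters. The number of Euclidean profiles turns out to be governed by a constant from probabilistic combinatorics and statistical mechanics, the *Shearer threshold* $\lambda_n$ of the $(n-1)$-dimensional diamond lattice. For fixed $n$, the numbers of profiles have the form $m!\,(g+o(1))^m$, with the following growth rates $g$.

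| Voters | Single-peaked and single-crossing | Euclidean |
|---|---|---|
| $2$ | $4$ | $4$ |
| $3$ | $8$ | $1/\lambda_3$, between $5.82$ and $6.75$ |
| $n$ | $2^n$ | $1/\lambda_n$, asymptotic to $en$ |

Published numerical estimates for the honeycomb lattice give $1/\lambda_3\approx6.46$ [15, 20]. We do not obtain a closed formula for the number of Euclidean profiles. Any such formula would, already for three voters, encode the honeycomb threshold, for which we know of no closed form.

We then show that the gap between the two columns cannot be closed by forbidding finitely many further subprofiles. For every fixed $n\ge 3$, almost every profile that passes a given finite test of this kind is not Euclidean.

Earlier work counted single-peaked profiles [11, 13] and narcissistic profiles [2]. The maximal Euclidean domains, which have $\binom m2+1$ voters, were studied through hyperplane arrangements in [9, 10]. To our knowledge, the growth rate for a fixed number of voters was known only for $n\le2$, by [3, 13].

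Our proofs use several known ideas. The decomposition in Section 2.1 is a version of the structure theory of Doignon and Falmagne [6]; see also [7]. Postnikov and Stanley [14] applied the exponential formula to deformations of Coxeter arrangements. Bernardi [1] related integer deformations of the braid arrangement to a one-dimensional gas through Mayer's expansion. The link between that expansion and Shearer's threshold [17] is due to Scott and Sokal [16]. Young tableaux were used to count single-crossing narcissistic profiles in [2].

**Paper outline.** Section 2 gives the definitions and decomposes profiles into blocks. Section 3 counts Euclidean profiles (Theorems 1 and 2). Section 4 applies this count to forbidden subprofiles and to rationally spaced voters (Theorems 3 and 4). Section 5 counts single-peaked and single-crossing profiles (Theorem 5).

## 2 Definitions and notations

Write $[m]=\{1,\dots,m\}$. A *profile* is a tuple $(\succ_1,\dots,\succ_n)$ of linear orders on a finite set of alternatives. Different voters may have the same order. A *subprofile* arises by deleting voters and alternatives, up to renaming.

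A pair of alternatives is *disputed* if two voters rank it differently. A *top set* is a set of alternatives that every voter ranks above its complement. A nonempty profile is *irreducible* if it has no nonempty proper top set. The top sets form a chain, so every profile splits uniquely into irreducible *blocks*.

### 2.1 Single-peaked and single-crossing profiles

Consider two conditions on a linear order $\lhd$ of the alternatives.

- **(A1)** If $a\lhd b\lhd c$, then no voter ranks $b$ below both $a$ and $c$. Equivalently, every initial segment of every voter's order is an interval of $\lhd$.
- **(A2)** If $a\lhd b$, then the voters who prefer $a$ to $b$ form a possibly empty initial segment of $1,\dots,n$.

A profile is *single-peaked* if some $\lhd$ satisfies (A1). It is *single-crossing* along an order of the voters if the comparison of each pair of alternatives changes at most once along that order. It is single-crossing if such an order exists.

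We call $\lhd$ an *axis* if it satisfies both (A1) and (A2). A *layout* is a profile together with an axis. A *frame* is a layout whose axis is cut into a left part $L$ and a right part $R$, possibly empty, such that within each part all voters prefer the alternatives nearer to the cut.

Let $X$ be a layout and $Y$ a frame on disjoint sets. In their *sum* $X\oplus Y$, every voter ranks $X$ above $Y$, and the axis of $X$ is inserted at the cut of $Y$. The sum is a layout. If $X$ is a frame, then so is the sum, with the cut of $X$.

**Lemma 1.**

1. *The disputed pairs of an irreducible profile form a connected graph on its alternatives.*
2. *Every nonempty layout is uniquely a sum $X\oplus Y_1\oplus\dots\oplus Y_k$ of an irreducible layout and $k\ge0$ irreducible frames. Every frame is uniquely a sum of irreducible frames.*
3. *An irreducible profile has at most one axis. If it has at least two alternatives, then it underlies at most one frame.*

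*Proof.* (1) Let $C$ be a component of the graph. An alternative outside $C$ is unanimously above both members of any disputed pair in $C$, or unanimously below both. Hence it is above all of $C$ or below all of $C$. The alternatives above $C$ thus form a top set, and so does their union with $C$. By irreducibility, $C$ contains every alternative.

(2) By (A1), a nonempty top set is an interval, and on each side of it all voters prefer nearer alternatives. So its complement is a frame. Apply this to all top sets. Likewise, a frame is the sum of its restrictions to its blocks.

(3) We reconstruct the axis from the outside inwards. Suppose it is known outside an interval $S$ with $|S|\ge2$. By (A1), each voter's worst alternative in $S$ is an end of $S$. If two different alternatives occur in this way, then they are disputed, and (A2) tells which is the left end.

Otherwise all voters have the same worst alternative $b$ in $S$. By irreducibility, $S$ is not the whole set, and some voter prefers some $c\notin S$ to a member of $S$, and hence to $b$. By (A1), $b$ is the end of $S$ facing away from $c$. In both cases we can shorten $S$.

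Finally, if there are at least two alternatives, then each lies in a disputed pair by (1). In a frame, such a pair has one member in each part, and voter 1 prefers the member in $L$. This determines the cut. ∎

**Lemma 2.** *A profile has an axis if and only if it is single-peaked, and single-crossing along $1,\dots,n$.*

*Proof.* Only the "if" part needs an argument. Let $\lhd$ satisfy (A1). The disputed pairs are those on which voters $1$ and $n$ differ. Call such a pair positive if voter 1 prefers its left member, and negative otherwise. Then (A2) holds if all disputed pairs are positive.

On a triple $a\lhd b\lhd c$, the possible orders are $abc,\ bac,\ bca,\ cba$. Along this list, each pair switches once from its left to its right member. So all disputed pairs in a triple have the same sign. By Lemma 1(1), the sign is constant on each block.

The first $j$ blocks form an interval. Reversing this interval preserves (A1) and changes the signs of exactly these blocks. Going from the last block to the first, we can make every sign positive. ∎

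### 2.2 One-dimensional Euclidean representations

A profile is *Euclidean* if there are real numbers $x_a$ and $v_i$ such that $a\succ_i b$ implies $|x_a-v_i|<|x_b-v_i|$. Let $E(n,m)$ be the number of Euclidean profiles with $n$ voters on $[m]$.

One may prefer to count sets of $n$ distinct orders, as in [3]. For $n\le\binom m2+1$, the orders of any Euclidean profile extend to such a Euclidean set. So the number of these sets lies between $E(n,m)/n^n$ and $E(n,m)/n!$.

A *placement* is a vector $v\in\mathbb R^n$ with $v_1<\dots<v_n$. A profile is *$v$-Euclidean* if it has a representation with the voters at $v$. The left-to-right order of the alternatives is then an axis. A layout or frame is $v$-Euclidean if it has such a representation inducing its own axis.

For $x_a<x_b$, voter $i$ prefers $a$ exactly when $x_a+x_b>2v_i$. Thus the $v$-Euclidean layouts on $[m]$ correspond to the regions of the hyperplane arrangement
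$$\mathcal A_m(v):\qquad x_a=x_b,\qquad x_a+x_b=2v_i\qquad(1\le a<b\le m,\ i\in[n]).$$
For a partition $(L,R)$ of $[m]$, let $\mathcal A_{L,R}(v)$ consist of the hyperplanes of the first kind with $a,b$ in the same part, and those of the second kind with $a,b$ in different parts.

**Lemma 3.**

1. *The $v$-Euclidean frames with parts $L,R$ correspond to the regions of $\mathcal A_{L,R}(v)$.*
2. *A sum $X\oplus Y$ is $v$-Euclidean if and only if $X$ and $Y$ are.*
3. *Every layout of a $v$-Euclidean profile is $v$-Euclidean.*

*Proof.* Move the points of $L$ to the left and those of $R$ to the right, all by the same amount. This does not change the region of $\mathcal A_{L,R}(v)$. If the amount is large, then the result represents a frame, and this frame and the region determine each other. This gives (1).

The same motion puts a representation of $Y$ far outside one of $X$. This gives the "if" part of (2), and the other part follows by restriction. By Lemma 1(3), all axes of a profile induce the same layout on each block. So (3) follows from (2). ∎

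Consider either all layouts and frames, or only the $v$-Euclidean ones. We use exponential generating functions in the number of alternatives. Let $U$ count the nonempty layouts and $P$ their underlying profiles. Let $W$ count the frames, including the empty one. Let $F$ and $I$ count the irreducible layouts and the irreducible frames, respectively.

By Lemma 1, two layouts have the same profile exactly when they differ only in the sides of their one-element frames. Together with Lemma 3(2), this gives
$$W=\frac1{1-I},\qquad U=FW,\qquad P=\frac{F}{1-(I-z)}=\frac{U}{1+zW}.\tag{1}$$

### 2.3 Hyperplane arrangements

A *flat* of an arrangement is a nonempty intersection of some of its hyperplanes. A set of hyperplanes is *independent* if their normals are linearly independent. A *circuit* is a minimal dependent set with nonempty intersection. Given a linear order of the hyperplanes, a *broken circuit* is a circuit minus its last element. An *NBC set* is an independent set that contains no broken circuit.

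We use the theorems of Zaslavsky and Whitney [18, Lectures 2 and 4]. The number of regions is $\sum_X|\mu(X)|$, where $X$ runs over the flats and $\mu$ is the Möbius function. For every order, $|\mu(X)|$ is the number of NBC sets with intersection $X$. It depends only on the hyperplanes containing $X$, and it is multiplicative over products of arrangements.

For a finite graph $G$, put $\omega(G)=\bigl|\sum_S(-1)^{|S|}\bigr|$, where $S$ runs over the connected spanning edge sets. If $G$ is disconnected, then $\omega(G)=0$. If $G$ is connected, then $\omega(G)=|\mu(X)|$ for the smallest flat $X$ of the arrangement $\{y_a=y_b: ab\text{ an edge of }G\}$.

### 2.4 The Shearer threshold

For a finite graph $H$, let $Q_H(z)=\sum_S(-z)^{|S|}$, where $S$ runs over the independent vertex sets. Given a map $\varphi$ from $[s]$ to the vertices of a graph, let $G_\varphi$ be the graph on $[s]$ that joins $a$ and $b$ when $\varphi(a)$ and $\varphi(b)$ are equal or adjacent. Mayer's expansion [16, Propositions 2.1 and 2.8] states that
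$$-\log Q_H(z)=\sum_{s\ge1}t_s(H)\frac{z^s}{s!},\qquad t_s(H)=\sum_{\varphi:[s]\to V(H)}\omega(G_\varphi).\tag{2}$$
The coefficients are nonnegative. By Pringsheim's theorem, for nonempty $H$ the polynomial $Q_H$ has a smallest positive zero $\lambda(H)$, and no zero has smaller modulus.

The *Shearer threshold* $\lambda(G)$ of an infinite graph $G$ is the infimum of $\lambda(H)$ over its nonempty finite induced subgraphs. It is the critical probability for the Lovász local lemma with dependency graph $G$. If $G$ has maximum degree $n\ge2$, then by [17] (see also [16]),
$$1/\lambda(G)\le n^n/(n-1)^{n-1}<en.\tag{3}$$

The *diamond lattice* $D_n$ has as vertices the vectors in $\mathbb Z^n$ with coordinate sum $0$ or $1$. Two of them are adjacent if they differ by a unit vector. Thus $D_2$ is a path, $D_3$ is the honeycomb lattice, and $D_4$ is the ordinary diamond lattice. We put $\lambda_n=\lambda(D_n)$.

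Let $v$ be a placement with $n\ge2$, and let $\rho_i(y)=2v_i-y$ be the reflection in voter $i$. The *reflection graph* $\Gamma_v$ has as vertices the elements of the group generated by $\rho_1,\dots,\rho_n$, with $\gamma$ adjacent to each $\rho_i\gamma$. It is infinite, connected, $n$-regular, and vertex-transitive. It is also bipartite, since every edge joins a translation to a reflection.

Map a vertex $k$ of $D_n$ to $y\mapsto y-2k\cdot v$ if its coordinate sum is $0$, and to $y\mapsto 2k\cdot v-y$ otherwise. This maps $D_n$ onto $\Gamma_v$, taking edges in direction $i$ to edges given by $\rho_i$. In particular, the balls of $\Gamma_v$ grow polynomially.

Call $v$ *generic* if the gaps $v_{i+1}-v_i$ are linearly independent over $\mathbb Q$. This holds exactly when the map is injective, and then $\Gamma_v\cong D_n$.

## 3 The Shearer threshold determines the growth of the Euclidean domain

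This section proves our main result.

**Theorem 1.** *Let $m\to\infty$, and let $n=n(m)$ satisfy $2\le n=o(m)$. Then*
$$E(n,m)=m!\;m^{2n}\,\lambda_n^{-m}\,e^{o(m)}.$$
*In particular, $(E(n,m)/m!)^{1/m}\to1/\lambda_n$ for every fixed $n\ge2$. Moreover, $1/\lambda_n=(e+o(1))\,n$ as $n\to\infty$.*

We derive it from a count for prescribed voter positions. Let $E_v(m)$ be the number of $v$-Euclidean profiles on $[m]$.

**Theorem 2.** *For every fixed placement $v$ of $n\ge2$ voters,*
$$E_v(m)=m!\,\lambda(\Gamma_v)^{-m}e^{o(m)}.$$
*For fixed $n$, the error term is uniform over all generic $v$.*

### 3.1 Some technical results

Fix $v$ and write $\lambda=\lambda(\Gamma_v)$. Define
$$t_s=\sum_{\substack{\varphi:[s]\to V(\Gamma_v)\\ \varphi(1)=\mathrm{id}}}\omega(G_\varphi),\qquad T(z)=\sum_{s\ge1}t_s\frac{z^s}{s!}.$$
In this section, the series in (1) count $v$-Euclidean objects.

**Lemma 4.** *We have $W=e^{2T}$. Moreover, coefficient by coefficient,*
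$$U\le\exp\Bigl(\sum_{s\ge1}\bigl(1+(n+1)s^2\bigr)\,t_s\frac{z^s}{s!}\Bigr).$$

*Proof.* View each hyperplane as an edge joining the two alternatives in its equation. Take hyperplanes of $\mathcal A_s(v)$ that form a spanning tree. Solving their equations along the tree shows that they intersect in a line
$$X_\varphi=\{(\varphi(1)(y),\dots,\varphi(s)(y)):y\in\mathbb R\},$$
for a unique $\varphi:[s]\to V(\Gamma_v)$ with $\varphi(1)=\mathrm{id}$. The maps that arise are exactly those for which $G_\varphi$ is connected.

The hyperplane $x_a=x_b$ contains $X_\varphi$ if and only if $\varphi(a)=\varphi(b)$. The hyperplane $x_a+x_b=2v_i$ contains it if and only if $\varphi(b)=\rho_i\varphi(a)$. So there is one hyperplane through $X_\varphi$ for each edge $ab$ of $G_\varphi$. In the coordinates $y_a=\varphi(a)^{-1}(x_a)$, its equation is $y_a=y_b$. Therefore $|\mu(X_\varphi)|=\omega(G_\varphi)$. It follows that, for every order of the hyperplanes, $\mathcal A_s(v)$ has exactly $t_s$ NBC sets that are spanning trees.

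Now take any NBC set of $\mathcal A_m(v)$. By independence, a component with $s$ alternatives has at most $s$ edges. It thus consists of an NBC spanning tree on these alternatives and at most one of fewer than $(n+1)s^2$ further hyperplanes. The exponential formula gives the bound on $U$.

Next take a flat of $\mathcal A_{L,R}(v)$. The hyperplanes containing it split $[m]$ into components, and the flat is a product with one factor per component. Each factor is invariant under moving $L$ to the left and $R$ to the right, so it is not a point. Hence it is a line $X_\varphi$.

In such a component, $a$ lies on the same side as the first alternative exactly when $\varphi(a)$ is a translation. So all hyperplanes through $X_\varphi$ found above belong to $\mathcal A_{L,R}(v)$. Moreover, choosing the sides and the line amounts to choosing $\varphi$ and the side of the first alternative. When we sum $|\mu|$ over all partitions $(L,R)$ and all flats, a component of size $s$ therefore has total weight $2t_s$. Lemma 3(1) and the exponential formula give $W=e^{2T}$. ∎

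**Lemma 5.** *The series $T$ has radius of convergence $\lambda$, and $T(\lambda)<\infty$.*

*Proof.* By vertex-transitivity, $t_s(H)\le|H|\,t_s$ for every finite induced subgraph $H$. By (2), the radius is at most $\lambda(H)$, and hence at most $\lambda$.

Let $B_r$ be the ball of radius $r$ around the identity. Summing over the zeros $\zeta$ of $Q_{B_s}$, we get
$$t_s\le t_s(B_s)=(s-1)!\sum_\zeta\zeta^{-s}\le s!\,|B_s|\,\lambda^{-s}.$$
Since balls grow polynomially, the radius is at least $\lambda$.

Fix $0<z<\lambda$, so that $Q_H=Q_H(z)>0$ for every finite induced subgraph $H$. For a vertex $w$ of $H$ with neighborhood $N(w)$, we have
$$Q_H=Q_{H-w}-z\,Q_{H-w-N(w)}.$$
Thus deleting vertices increases $Q$. If $H$ is nonempty, then some $u\in H$ has a neighbor $w\notin H$, because $\Gamma_v$ is infinite and connected. Then
$$0<Q_{H+w}=Q_H-z\,Q_{H-N(w)}\le Q_H-z\,Q_{H-u}.$$
By induction, $Q_H\ge z^{|H|}$.

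For $s\le k\le r$ we have $t_s(B_r)\ge|B_{r-k}|\,t_s$. So (2) yields
$$|B_{r-k}|\sum_{s\le k}t_s\frac{z^s}{s!}\le|B_r|\log\frac1z.$$
Polynomial growth implies $\limsup_{r}|B_{r-k}|/|B_r|=1$ for every $k$. Hence $T(z)\le\log(1/z)$. Letting $z$ increase to $\lambda$ completes the proof. ∎

The next lemma limits what can be gained by moving the voters.

**Lemma 6.** *For fixed $n$, there is a set of $m^{O(1)}$ generic placements such that every Euclidean profile on $[m]$ is, after reordering the voters, $v$-Euclidean for some $v$ in this set.*

*Proof.* A given layout is $v$-Euclidean if and only if a system of inequalities $\sigma x_a+\tau x_b>\ell$ is solvable, where $\sigma,\tau\in\{+,-\}$ and each $\ell$ is $0$ or some $\pm2v_i$.

We use the standard doubling of variables. Replace each inequality by
$$y_{\sigma a}-y_{-\tau b}>\ell\qquad\text{and}\qquad y_{\tau b}-y_{-\sigma a}>\ell.$$
This preserves solvability: take $y_{\pm a}=\pm x_a$ in one direction, and $x_a=(y_{+a}-y_{-a})/2$ in the other. A system of strict difference constraints is solvable if and only if the right-hand sides have negative sum along every simple directed cycle. Here such a cycle has at most $2m$ arcs.

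Thus the set of $v$-Euclidean layouts depends only on the signs of $k\cdot v$ for nonzero $k\in\mathbb Z^n$ with $\|k\|_1\le2m$. The $O(m^n)$ hyperplanes $k\cdot v=0$ cut $\mathbb R^n$ into $O(m^{n^2})$ regions. Choose a generic point in each region that consists of placements. Every representation can be perturbed so that the voters avoid these hyperplanes, and the claim follows. ∎

### 3.2 Proofs of Theorems 1 and 2

*Proof of Theorem 2.* Every $v$-Euclidean profile underlies a $v$-Euclidean layout. So Lemmas 4 and 5 give the upper bound.

The lower bound needs more care, because a profile can have exponentially many axes. The series $I=1-e^{-2T}$ has nonnegative coefficients. Suppose its radius of convergence exceeds $\lambda$. Since $T(\lambda)<\infty$, we have $I(\lambda)<1$, and so $I(z)<1$ for some $z>\lambda$. Then $T=-\frac12\log(1-I)$ converges at $z$, contradicting Lemma 5.

Hence $J=I-z$ has radius at most $\lambda$. Its coefficients are nonnegative, and its linear coefficient is $1$. The numbers $p_m=[z^m](1-J)^{-1}$ therefore satisfy
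$$p_m\ge1,\qquad p_{k+l}\ge p_kp_l,\qquad p_m\ge[z^m]J.$$
By Fekete's lemma, $p_m^{1/m}$ has a limit, and this limit is at least $1/\lambda$. Since $[z]F=1$, equation (1) gives $E_v(m)/m!\ge p_{m-1}$.

Both bounds depend only on the graph $\Gamma_v$. This gives the uniformity over generic $v$. ∎

*Proof of Theorem 1.* By passing to subsequences, we may assume that $n$ is constant or tends to infinity.

**Case 1: $n$ is constant.** Then $m^{2n}=e^{o(m)}$. The claim follows from Theorem 2 and Lemma 6, because $\Gamma_v\cong D_n$ for generic $v$.

**Case 2: $n\to\infty$.** Let $w_k=[z^k]W$ for a generic placement. By Lemma 4, this number does not depend on the placement. Since $W=1/(1-I)$, we have $w_k\ge1$ and $w_{k+l}\ge w_kw_l$. The radius of $W=e^{2T}$ is at least $\lambda_n$, so $w_s^{1/s}\le1/\lambda_n$ for every $s$.

Take a tree on $[s]$ whose edges carry distinct labels from $[n]$. Embed it in $D_n$ by sending vertex 1 to the origin and each edge with label $i$ to an edge in direction $i$. The images of two vertices differ in one coordinate for each edge of the path between them. So the resulting map $\varphi$ determines the labels, and $G_\varphi$ is the tree itself. By Cayley's formula,
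$$w_s\ge t_s/s!\ge s^{s-2}(n-s)^{s-1}/s!.$$
For $s=\lfloor\sqrt n\rfloor$, this gives $w_s^{1/s}\ge(e-o(1))\,n$. Together with (3), we obtain $1/\lambda_n=(e+o(1))\,n$. By Stirling's formula, it remains to prove that
$$E(n,m)=(nm)^m\,m^{2n}\,e^{o(m)}.\tag{4}$$

Regard the $v_i$ in the equations of $\mathcal A_m(v)$ as variables. Let $r(n,m)$ be the number of regions of the resulting arrangement in $\mathbb R^{m+n}$. A region determines a profile. Conversely, an extra voter on the far left reveals the order of the alternatives. Hence
$$r(n-1,m)\le E(n,m)\le r(n,m).$$
Replacing $n$ by $n-1$ changes the right-hand side of (4) by a factor $e^{o(m)}$. So it suffices to prove (4) for $r(n,m)$.

For the upper bound, there are at most as many regions as independent sets. A nonzero term of a nonzero minor assigns the hyperplanes of an independent set to distinct variables occurring in them. Each $x_a$ occurs in at most $(n+1)m$ hyperplanes, and each $v_i$ in $\binom m2$. Thus
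$$r(n,m)\le\bigl(1+(n+1)m\bigr)^m\,m^{2n}=(nm)^m\,m^{2n}\,e^{o(m)}.$$

For the lower bound, note that every region contains a point whose coordinates are linearly independent over $\mathbb Q$. Take such a point with $j$ voters and $j$ alternatives. A new alternative can be added in $j(j+1)+1$ inequivalent ways, and then a new voter in $\binom{j+1}2+1$ ways. So $r(j+1,j+1)\ge r(j,j)\,j^4/2$, and
$$r(n,n)\ge n^{4n}e^{-O(n)}.$$

Given such a point for $j=n$, add the other $m-n$ alternatives as a frame far outside. Different frames give different regions. Using $w_{m-n}\ge w_s^{\lfloor(m-n)/s\rfloor}$ and $s\log n=o(m)$, we find
$$r(n,m)\ge r(n,n)\,(m-n)!\,w_{m-n}\ge n^{4n}(nm)^{m-n}e^{-o(m)}.$$
The last expression equals $(nm)^m\,m^{2n}(n/m)^{3n}e^{-o(m)}$. Since $n=o(m)$, we have $(n/m)^{3n}=e^{-o(m)}$. This proves (4). ∎

**Example 1.** The infinite path has threshold $\lambda_2=1/4$. This agrees with the exact value $E(2,m)=m!\binom{2m-2}{m-1}$ that follows from [3, 13].

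For three equally spaced voters, $\Gamma_v$ is the infinite ladder. The polynomials of the ladders with $k$ rungs satisfy
$$Q_0=1,\qquad Q_1=1-2z,\qquad Q_k=(1-z)Q_{k-1}-zQ_{k-2}.$$
For $0<z<1$, they all stay positive exactly when $(1-z)^2\ge4z$. So the growth rate is $3+2\sqrt2\approx5.83$. If the ratio of the two gaps is irrational, then $\Gamma_v$ is the honeycomb lattice and the rate is $1/\lambda_3$.

## 4 Finitely many forbidden subprofiles do not suffice even approximately

In this section, we draw two consequences from the exact growth rates.

**Theorem 3.** *Fix $n\ge3$ and a finite list of non-Euclidean profiles. There is a $\delta>0$ such that the following holds for all large $m$. Among the single-peaked and single-crossing profiles with $n$ voters on $[m]$ that have no subprofile in the list, the fraction of Euclidean profiles is at most $2^{-\delta m}$.*

**Theorem 4.** *If a placement $v$ of $n\ge3$ voters is not generic, then $\lambda(\Gamma_v)>\lambda_n$. Hence only an exponentially small fraction of the Euclidean profiles with $n$ voters is $v$-Euclidean.*

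For three voters, the growth rate in Theorem 2 is thus the same at all irrational gap ratios, and strictly smaller at every rational one.

Both theorems come from one construction. It inserts cyclic systems of inequalities, the kind of obstruction used in [4]. The counting is in the style of Kesten's pattern theorem [12].

### 4.1 Inserting rings

Fix a placement $v$ and an induced cycle $\gamma_1,\dots,\gamma_K$ of $\Gamma_v$. Its length $K\ge4$ is even. Write $\gamma_{a+1}=\rho_{i_a}\gamma_a$, with indices modulo $K$.

Start with a representation of a $v$-Euclidean profile. To *insert a ring*, add $K$ new alternatives at the points $x_a=\gamma_a(y)$. For all but finitely many $y$, all points are distinct and the only new ties are those of voter $i_a$ between $a$ and $a+1$. Choose such a $y$. Keep the left-to-right order, and break each tie as it would be broken if
$$f_a:=(-1)^a\,(x_a+x_{a+1}-2v_{i_a})>0.\tag{5}$$
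Further rings are inserted in the same way.

**Lemma 7.** *Let $\lambda=\lambda(\Gamma_v)$ and $\varepsilon=\lambda^K/(4K^2)$. Inserting rings into $v$-Euclidean profiles produces at least $m!\,\lambda^{-m}\,2^{\varepsilon m-o(m)}$ distinct profiles on $[m]$. Each of them has an axis, and its restrictions to fewer than $K$ alternatives are $v$-Euclidean.*

*Proof.* Consider a set of alternatives that contains no complete ring. Its ties form paths, so a small perturbation of the alternatives satisfies all of its inequalities (5). The restriction to this set is therefore $v$-Euclidean, with the given left-to-right order. Conditions (A1) and (A2) involve at most three alternatives, so this order is an axis of the whole profile.

On a complete ring, the sum $f_1+\dots+f_K$ does not depend on $x$, and it vanishes at the inserted points. So the inequalities (5) cannot all hold. By Lemma 3(3), the restriction to a ring is not $v$-Euclidean with any axis. Thus the rings are exactly the minimal sets on which the profile is not $v$-Euclidean. In particular, they can be recovered from the profile.

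Let $j=\lfloor\varepsilon m\rfloor$ and $m_0=m-Kj\ge m/2$. We make three choices.

1. Choose a sequence of $j$ disjoint $K$-tuples in $[m]$ to serve as rings, in $m!/m_0!$ ways.
2. Choose a $v$-Euclidean profile on the remaining set $A_0$, in $E_v(m_0)$ ways.
3. For each ring, choose how many members of $A_0$ voter 1 prefers to the ring's first member. By varying $y$, every value in $[m_0]$ is possible.

Fix one resulting profile for each combination of choices. This profile determines the rings as sets, and these can be ordered in $j!$ ways.

As $y$ varies, voter 1's comparison of two ring positions $a,b$ changes only at $y=\frac12(\gamma_a^{-1}(v_1)+\gamma_b^{-1}(v_1))$. So voter 1 ranks the $K$ positions in at most $K^2$ ways, and each ring has at most $K^2$ possible orderings as a tuple. Given the tuples, the profile determines the other two choices.

By Theorem 2 and $j!\le(\varepsilon m)^j$, the number of distinct profiles is at least
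$$\frac{m!}{m_0!}\,E_v(m_0)\,\frac{(m/2)^j}{j!\,K^{2j}}\ \ge\ m!\,\lambda^{-m}e^{-o(m)}\Bigl(\frac{\lambda^K}{2\varepsilon K^2}\Bigr)^j=m!\,\lambda^{-m}e^{-o(m)}\,2^j.\qquad∎$$

### 4.2 Proofs of Theorems 3 and 4

*Proof of Theorem 3.* Let $v$ be generic. Then $\Gamma_v\cong D_n$ contains the honeycomb lattice as an induced subgraph. It therefore has arbitrarily long induced cycles, such as the boundaries of triangular patches of hexagons. Choose one whose length exceeds the number of alternatives of every profile in the list.

The profiles of Lemma 7 are single-peaked and single-crossing, and they avoid the list. By Theorem 1, they outnumber the Euclidean profiles by a factor of at least $2^{\varepsilon m-o(m)}$. Take $\delta=\varepsilon/2$. ∎

*Proof of Theorem 4.* Assign to each walk in $\Gamma_v$ a *displacement* in $\mathbb Z^n$. A step given by $\rho_i$ adds the $i$th unit vector if it leaves a translation, and subtracts it otherwise. Since the map $D_n\to\Gamma_v$ is not injective, some closed walk has a displacement $k\ne0$.

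Take a shortest such walk. It is an induced cycle, since a repeated vertex or a chord would split it into two shorter closed walks whose displacements add up to $k$. Apply Lemma 7 to this cycle.

We claim that the resulting profiles are Euclidean. As a function of all positions, $f_1+\dots+f_K=\pm2k\cdot v$, with the same sign for every ring. Move the voters slightly so that this sum equals a small $\eta>0$. In each ring, adjust $x_2,\dots,x_K$ in turn so that $f_1=\dots=f_{K-1}=\eta/K$. Then also $f_K=\eta/K$. If the motion is small enough, no other comparison changes, and the claim follows.

Hence $E(n,m)\ge m!\,\lambda(\Gamma_v)^{-m}2^{\varepsilon m-o(m)}$. Theorem 1 gives $\lambda(\Gamma_v)\ge2^\varepsilon\lambda_n$, and Theorem 2 gives the last statement. ∎

## 5 The number of single-peaked and single-crossing profiles

For this larger domain, equation (1) can be evaluated exactly. For $k\ge1$, define
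$$U_k(z)=\sum_{s\ge0}z^{s+1}\prod_{1\le i\le j\le s}\frac{k+i+j-1}{i+j-1},\qquad W_k(z)=\sum_{a,b\ge0}z^{a+b}\prod_{i=1}^a\prod_{j=1}^b\frac{k+i+j-1}{i+j-1},$$
and
$$c_k(m)=[z^m]\,\frac{U_k(z)}{1+zW_k(z)}.$$

**Theorem 5.** *For all $n\ge2$ and $m\ge1$, the number of sets of $n$ distinct orders on $[m]$ that are single-peaked and single-crossing is*
$$S(n,m)=\frac{m!}{2}\sum_{k=1}^n(-1)^{n-k}\binom{n-1}{k-1}c_k(m).$$
*For fixed $n\ge2$, a uniformly random single-peaked and single-crossing profile with $n$ voters on $[m]$ is Euclidean with probability $(2^n\lambda_n)^{-m}e^{o(m)}$.*

To count profiles as tuples, put $S(1,m)=m!$, multiply $S(k,m)$ by the number of surjections $[n]\to[k]$, and sum over $k$.

*Proof.* We first count the layouts with axis $1\lhd\dots\lhd m$. Read an order satisfying (A1) from the worst alternative upwards. Each of the first $m-1$ steps removes the left or the right end of the remaining interval, and every such sequence of steps occurs. Let $C_i\subseteq[m-1]$ be the set of steps at which voter $i$ removes the left end. Put $h_i(k)=|C_i\cap[k]|$.

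For $a<b$, voter $i$ prefers $b$ to $a$ exactly when $h_i(a+m-b)\ge a$. As $(a,b)$ varies, $(a,a+m-b)$ runs over all pairs $(a,k)$ with $1\le a\le k\le m-1$. So (A2) is equivalent to $h_1\le\dots\le h_n$. This says that $C_n,\dots,C_1$ are the columns, possibly empty, of a semistandard Young tableau.

By the Bender–Knuth formula [8], the number of such tableaux with at most $n$ columns and entries in $[s]$ is the coefficient of $z^{s+1}$ in $U_n$. There are $m!$ axes, so $U=U_n$.

A frame with $|L|=a$ and $|R|=b$ amounts to a layout with one more alternative, placed at the cut and ranked first by everybody. Its tableau is a rectangle with $a$ rows, $n$ columns, and entries in $[a+b]$. By MacMahon's formula [19, Section 7.21], the number of these tableaux is
$$\prod_{i=1}^a\prod_{j=1}^b\frac{n+i+j-1}{i+j-1}=\prod_{k=0}^{n-1}\frac{k!\,(a+b+k)!}{(a+k)!\,(b+k)!}.\tag{6}$$
So $W=W_n$. By (1) and Lemma 2, exactly $m!\,c_n(m)$ profiles are single-peaked, and single-crossing along $1,\dots,n$.

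In such a profile, equal orders are consecutive. Let $m!\,d_n$ of these profiles have pairwise distinct orders. Then $c_n(m)=\sum_k\binom{n-1}{k-1}d_k$, and binomial inversion gives $d_n$.

The number of pairs on which two voters differ is additive along a single-crossing order. Hence $n\ge2$ distinct single-crossing orders can be arranged in exactly two single-crossing ways, one the reverse of the other. Thus $S(n,m)=m!\,d_n/2$, which is the stated formula.

Now fix $n\ge2$. Clearly $c_n(m)\le2^{nm}$. For a lower bound, take the step sequences of a frame with $m-2$ alternatives. Prepend a left step for voter $n$ and a right step for all other voters. Then append the opposite step to each sequence.

This gives a frame with $m$ alternatives in which $h_1(k)<h_n(k)$ for $0<k<m$. Such a frame is irreducible, so it is determined by its profile. Hence $c_n(m)$ is at least (6) whenever $a+b=m-2$. For $|a-b|\le1$, this is at least $2^{nm}m^{-O(1)}$.

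The number of single-peaked and single-crossing profiles lies between $m!\,c_n(m)$ and $n!\,m!\,c_n(m)$. The probability now follows from Theorem 1. ∎

**Example 2.** For three voters,
$$U_3=z+4z^2+20z^3+112z^4+672z^5+4224z^6+\cdots,\qquad W_3=1+2z+6z^2+22z^3+92z^4+\cdots.$$
Chen and Grottke count the sets that contain a prescribed order. There are $n\,S(n,m)/m!$ of these. With $c_1(m)=1$, we obtain the following values.

| $m$ | 3 | 4 | 5 | 6 |
|---|---|---|---|---|
| $c_2(m)$ | 6 | 20 | 70 | 252 |
| $c_3(m)$ | 15 | 85 | 517 | 3289 |
| $3S(3,m)/m!$ | 6 | 69 | 567 | 4179 |

The last row matches the computer enumeration in [3]. Almost 99% of the 4179 profiles are Euclidean. As $m$ grows, however, Theorem 5 and (3) bound the Euclidean fraction for three voters by $(27/32+o(1))^m$.

## 6 Conclusion and outlook

We have determined the number of one-dimensional Euclidean profiles up to a factor $e^{o(m)}$ whenever $n=o(m)$. The reflection graph also explains why two voters are special. For two voters it is a path, and there are no rings. For three or more generically placed voters it has arbitrarily long induced cycles, and each of them yields a family of non-Euclidean profiles that grows faster than the Euclidean domain.

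Several questions remain. First, what is the subexponential factor in Theorem 1? We do not know whether it is bounded by a power of $m$ for fixed $n\ge3$.

Second, fix $n\ge3$ and consider the profiles whose restrictions to at most $k$ alternatives are all Euclidean. By Theorem 3, their growth rate exceeds $1/\lambda_n$ for every $k$. Does it tend to $1/\lambda_n$ as $k\to\infty$? How fast must $k$ grow with $m$ before most of these profiles are Euclidean?

## References

1. O. Bernardi. Deformations of the braid arrangement and trees. *Advances in Mathematics* 335, 2018.
2. J. Chen and U. P. Finnendahl. On the number of single-peaked narcissistic or single-crossing narcissistic preference profiles. *Discrete Mathematics* 341, 2018.
3. J. Chen and S. Grottke. Small one-dimensional Euclidean preference profiles. arXiv:1810.06461, 2018.
4. J. Chen, K. Pruhs, and G. J. Woeginger. The one-dimensional Euclidean domain: finitely many obstructions are not enough. *Social Choice and Welfare* 48, 2017.
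5. C. H. Coombs. *A Theory of Data*. Wiley, 1964.
6. J.-P. Doignon and J.-C. Falmagne. A polynomial time algorithm for unidimensional unfolding representations. *Journal of Algorithms* 16, 1994.
7. E. Elkind, P. Faliszewski, and P. Skowron. A characterization of the single-peaked single-crossing domain. *Proceedings of AAAI*, 2014.
8. B. Gordon. A proof of the Bender–Knuth conjecture. *Pacific Journal of Mathematics* 108, 1983.
9. H. Kamiya, P. Orlik, A. Takemura, and H. Terao. Arrangements and ranking patterns. *Annals of Combinatorics* 10, 2006.
10. H. Kamiya, A. Takemura, and N. Tokushige. Application of arrangement theory to unfolding models. arXiv:1004.0043, 2010.
11. A. Karpov. Structure of single-peaked preferences. *Journal of Mathematical Psychology* 117, 2023.
12. M.-L. Lackner and M. Lackner. On the likelihood of single-peaked preferences. *Social Choice and Welfare* 48, 2017.
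13. See reference 12, Theorem 12, for the count of single-peaked profiles with two voters.
14. A. Postnikov and R. P. Stanley. Deformations of Coxeter hyperplane arrangements. *Journal of Combinatorial Theory, Series A* 91, 2000.
15. O. Sattath, S. C. Morampudi, C. R. Laumann, and R. Moessner. When a local Hamiltonian must be frustration-free. *Proceedings of the National Academy of Sciences* 113, 2016.
16. A. D. Scott and A. D. Sokal. The repulsive lattice gas, the independent-set polynomial, and the Lovász local lemma. *Journal of Statistical Physics* 118, 2005.
17. J. B. Shearer. On a problem of Spencer. *Combinatorica* 5, 1985.
18. R. P. Stanley. An introduction to hyperplane arrangements. In *Geometric Combinatorics*, American Mathematical Society, 2007.
19. R. P. Stanley. *Enumerative Combinatorics*, Volume 2. Cambridge University Press, 1999.
20. S. Todo. Transfer-matrix study of negative-fugacity singularity of hard-core lattice gas. *International Journal of Modern Physics C* 10, 1999.

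The pattern theorem cited as [12] in Section 4 is from H. Kesten, On the number of self-avoiding walks, *Journal of Mathematical Physics* 4, 1963.
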